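# A short proof that Most Simple Explanation is NP^PP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision problem MOST SIMPLE EXPLANATION asks whether some explanation in a Bayesian network has joint probability above a given threshold for a majority of the assignments to the intermediate variables. Kwisthout [7] stated that this problem is $\mathsf{NP}^{\mathsf{PP}}$-complete. We prove this theorem with a two-layer network whose analysis consists of a single identity: one extra binary variable makes all incorrect evaluations of a formula cancel in pairs. The proof also closes a gap in the original reduction. A short variant shows that the problem remains complete for binary variables with at most two parents and all table entries in $\{0,\frac12,1\}$.

## 1 Introduction

Abduction in a Bayesian network is the task of choosing values for some variables so as to account for the observed values of others. The remaining variables are called intermediate. In PARTIAL MAP, which is $\mathsf{NP}^{\mathsf{PP}}$-complete [10], they are summed out. In MOST SIMPLE EXPLANATION [7] their assignments vote instead. In the decision version, an assignment votes for an explanation if the two, together with the evidence, have probability above a threshold $q$. The main theorem of [7] (Theorem 3.1) says that this problem is $\mathsf{NP}^{\mathsf{PP}}$-complete as well.

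The reduction in [7] follows the usual translation of formulas into networks [3, 10]. Propositional variables become uniform roots, operators become deterministic nodes, and the top operator is observed to be true. However, the inner operator nodes are then intermediate variables too, and the argument does not count their assignments.

**Example 1.1.** *The formula $y_1\vee(y_2\vee y_3)$ is satisfied by seven of its eight truth assignments. Its network in [7] has four intermediate variables: three roots and the inner disjunction. Of their sixteen assignments, seven have probability $\frac18$ jointly with the evidence, and nine have probability $0$. No assignment exceeds the threshold $\frac12$ used in [7], and no choice of $q\ge0$ yields a majority.*

Assignments that evaluate the formula incorrectly vanish from a sum, but they still take part in a vote. Akmal and Williams [1] showed that this obstacle is real: deciding whether a majority of the assignments satisfies a 3-CNF formula takes only polynomial time. They recover hardness for bounded-width formulas with one additional long clause [1, Theorem 1.6 and Appendix D]. A proof starting from that result would need their reduction and then an encoding of the long clause by small tables. The later problem MOST FRUGAL EXPLANATION [8] allows some intermediate variables to be summed out, so its hardness does not settle the question either. We know of no published proof of the theorem apart from the argument in [7].

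Our proof lets the incorrect evaluations vote and arranges that they tie. It needs no marginalization, no count of the incorrect evaluations and no padding formula, and it gives both directions of the reduction at once. The ingredients are classical. Using one variable and one local check per gate is due to Tseitin [12]. Observed children that act as weights are Pearl's virtual evidence [11]. Neutralizing a computation by one accepting and one rejecting path is standard for PP [5, 6]. Our contribution is the choice of tables that produces this cancellation from local checks alone.

Section 2 fixes notation. Section 3.1 contains the entire proof, and Section 3.2 treats restricted networks. Section 4 notes that the same network gives the other completeness theorem of [7]. Section 5 concludes.

## 2 Preliminaries

A Bayesian network consists of a directed acyclic graph on finite-valued variables and, for each variable, an explicit table of rational probabilities conditional on its parents. The probability of an assignment to all variables is the product of the corresponding entries, so it can be computed exactly in polynomial time. Binary variables take the values $0$ and $1$. *Majority* means strictly more than half.

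A language is in PP if some polynomial-time algorithm with fair coins accepts with probability greater than $\frac12$ precisely on its members. The class $\mathsf{NP}^{\mathsf{PP}}$ is NP with an oracle in PP. All reductions are polynomial-time many-one reductions. As in [7], we start from the following problem.

E-MAJSAT
**Instance:** A Boolean formula $\phi(\mathbf x,\mathbf y)$, where $\mathbf x=(x_1,\dots,x_l)$ and $\mathbf y=(y_1,\dots,y_n)$.
**Question:** Is $\sigma(\mathbf x)>2^{n-1}$ for some $\mathbf x$, where $\sigma(\mathbf x)$ is the number of $\mathbf y$ with $\phi(\mathbf x,\mathbf y)=1$?

E-MAJSAT is $\mathsf{NP}^{\mathsf{PP}}$-complete [9]. This is the only external result used in the proof of Theorem 3.1. The case $l=0$ is the PP-complete problem MAJSAT (see [9]).

## 3 Most Simple Explanations

We consider the decision problem defined in [7].

MOST SIMPLE EXPLANATION
**Instance:** A Bayesian network whose variables are partitioned into an explanation set $\mathbf M$, an intermediate set $\mathbf I$ and an evidence set $\mathbf E$; an assignment $\mathbf e$ to $\mathbf E$; a rational $q$ with $0\le q<1$.
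**Question:** Does some assignment $\mathbf m$ to $\mathbf M$ satisfy $\Pr(\mathbf m,\mathbf i,\mathbf e)>q$ for a majority of the assignments $\mathbf i$ to $\mathbf I$?

For fixed $\mathbf m$, call $\mathbf i$ *heavy* if $\Pr(\mathbf m,\mathbf i,\mathbf e)>q$, and *light* otherwise.

### 3.1 Computational Complexity

View an E-MAJSAT formula $\phi$ as a circuit with gates $1,\dots,k$, where $k\geq1$. Each gate has at most two arguments, which are inputs or earlier gates, and gate $k$ is the output.

The first layer of our network consists of $N=l+n+k+1$ uniform binary roots: the inputs $X_1,\dots,X_l,Y_1,\dots,Y_n$, one root $Z_j$ for each gate $j$, and a *switch* $S$. Under an assignment to the roots, gate $j$ is *wrong* if $z_j$ differs from the result of applying its operator to the values assigned to its arguments. For each $(\mathbf x,\mathbf y)$, exactly one $\mathbf z$ has no wrong gate, and this $\mathbf z$ has $z_k=\phi(\mathbf x,\mathbf y)$.

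The second layer consists of binary nodes $T_0,\dots,T_k$. The only parent of $T_0$ is $Z_k$. For $j\ge1$, the parents of $T_j$ are $S$, $Z_j$ and the roots for the arguments of gate $j$. The tables are

$$
\Pr(T_0=1\mid z_k)=\frac{1+z_k}{2},\qquad
\Pr(T_j=1\mid\text{parents})=
\begin{cases}
s&\text{if gate $j$ is wrong,}\\
\frac12&\text{otherwise.}
\end{cases}
$$

The evidence $\mathbf e$ is $T_0=\dots=T_k=1$. Let $\mathbf M=\{X_1,\dots,X_l\}$, let $\mathbf I$ consist of all other roots, and put $q=2^{-(N+k+1)}$. No node has more than four parents, so this instance can be built in polynomial time.

**Theorem 3.1.** MOST SIMPLE EXPLANATION *is* $\mathsf{NP}^{\mathsf{PP}}$*-complete.*

*Proof.* For membership, guess $\mathbf m$ and ask the oracle whether a majority of the assignments is heavy. This question is in PP. Give each assignment to $\mathbf I$ one binary code of a common length, variable by variable, and draw a random string of that length. Accept if it encodes a heavy assignment, reject if it encodes a light one, and toss a coin if it encodes none.

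For hardness, take the instance above and fix $\mathbf x$. If $(\mathbf x,\mathbf y,\mathbf z)$ has $d$ wrong gates, multiplying the table entries gives

$$
\Pr(\mathbf x,\mathbf y,\mathbf z,s,\mathbf e)=q\,(1+z_k)\,(2s)^d, \tag{1}
$$

where $0^0=1$. Pair the assignments $(\mathbf y,\mathbf z,0)$ and $(\mathbf y,\mathbf z,1)$ to $\mathbf I$.

- If $d\ge1$, then (1) is $0$ for $s=0$ and at least $2q$ for $s=1$. The pair has one light and one heavy member.
- If $d=0$, then (1) equals $q(1+\phi(\mathbf x,\mathbf y))$ for both values of $s$. Both members are heavy if $\phi(\mathbf x,\mathbf y)=1$, and both are light otherwise.

The pairs of the first kind cancel, and each $\mathbf y$ has exactly one pair of the second kind. So the heavy assignments form a majority if and only if a majority of the $\mathbf y$ satisfy $\phi(\mathbf x,\mathbf y)$. As this holds for every $\mathbf x$, the two instances have the same answer. $\square$

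For the formula of Example 1.1 there are now 64 assignments to $\mathbf I$. The 48 with a wrong gate split evenly, and the other 16 split into 14 heavy and 2 light ones.

Taking $l=0$ in the same proof shows that the problem with $\mathbf M=\emptyset$ is PP-complete.

### 3.2 Restricted Networks

A remark after the theorem in [7] asserts completeness for binary variables with at most two parents and distributions that are uniform or deterministic. The last condition can be imposed on each row of a table or on each table as a whole. We treat both readings. Neither is needed for Theorem 3.1.

Under the first reading the remark is true. Our network already has binary variables and such rows, so only the number of parents must be lowered. We use quadratic gate penalties, which are standard in pseudo-Boolean optimization [2], and classical padding with a switch (see [1, Section 1.2]). The sum $y_1+z_1+\dots+z_k$ below plays the part of the long clause in [1].

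**Proposition 3.2.** MOST SIMPLE EXPLANATION *remains* $\mathsf{NP}^{\mathsf{PP}}$*-complete for binary variables with at most two parents and all table entries in* $\{0,\frac12,1\}$.

*Proof.* Membership follows from Theorem 3.1. For hardness, assume $n\ge1$, adding an unused variable if necessary. Write $\phi$ as a circuit of $k\ge1$ NAND gates, and define the roots, $\mathbf M$ and $\mathbf I$ as before. If the arguments of gate $j$ have values $a_j,b_j$, put $t_j=a_j+b_j+2z_j\in\{0,\dots,4\}$. The gate is wrong exactly when $t_j\notin\{2,3\}$. Define

$$
P=(1-z_k)+\sum_{j=1}^k(t_j-2)(t_j-3),\qquad
Q=1-P+(6k+1)\,s\,(y_1+z_1+\dots+z_k).
$$

Then $P$ is an integer between $0$ and $6k+1$. It is $0$ exactly when no gate is wrong and $z_k=1$.

Using $v^2=v$ and repeating terms as needed, expand $Q=\sum_{i=1}^{r}\mu_i-\sum_{i=1}^{r'}\nu_i$. Here $r+r'=O(k^2)$, and each $\mu_i$ and $\nu_i$ is a product of zero, one or two root variables. For each term add a binary evidence node, observed to be $1$, whose parents are the variables of that term. Its conditional probability of being $1$ is $2^{\mu_i-1}$ or $2^{-\nu_i}$, respectively. With $q=2^{-(N+r)}$ we obtain $\Pr(\mathbf x,\mathbf y,\mathbf z,s,\mathbf e)=q\,2^Q$. Thus an assignment is heavy exactly when $Q>0$.

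Fix $\mathbf x$. For $s=0$, the heavy assignments are the $\sigma(\mathbf x)$ assignments with $P=0$. For $s=1$ we have $Q\ge1$ unless $y_1=z_1=\dots=z_k=0$, in which case $P\ge1$ and $Q\le0$. Altogether, $\sigma(\mathbf x)+2^{n+k}-2^{n-1}$ of the $2^{n+k+1}$ assignments are heavy. This is a majority if and only if $\sigma(\mathbf x)>2^{n-1}$. $\square$

Under the second reading the restricted problem is in NP, so the remark fails unless $\mathsf{NP}=\mathsf{NP}^{\mathsf{PP}}$. Indeed, if $u$ tables are wholly uniform and the rest are wholly deterministic, then every complete assignment has probability $0$ or $2^{-u}$. Reject if $q\ge2^{-u}$, and otherwise guess $\mathbf m$. The heavy assignments are those that respect every deterministic table. Each table involves at most three binary variables, so these assignments are the models of a 3-CNF formula. Whether strictly more than half of all assignments satisfy a 3-CNF formula is decidable in polynomial time [1, Theorem 1.4].

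## 4 Most Informative Explanations

An instance of MOST INFORMATIVE EXPLANATION additionally contains an integer $0\le h\le|\mathbf M|$. The question is whether some assignment $\mathbf m'$ to $h$ of the variables in $\mathbf M$ has $\Pr(\mathbf m',\mathbf e)>q$. Its hardness is correctly deduced in [7, Theorem 4.1] from that of PARTIAL MAP [10]. It can also be read off directly from (1).

**Theorem 4.1** ([7])**.** MOST INFORMATIVE EXPLANATION *is* $\mathsf{NP}^{\mathsf{PP}}$*-complete.*

*Proof.* For membership, guess $\mathbf m'$ and use the fact that deciding whether a marginal probability exceeds a given rational is in PP [4, Chapter 11].

For hardness, take the network and the number $q$ of Section 3.1, add $S=0$ to the evidence, and set $h=l$. Summing (1) over $\mathbf y$ and $\mathbf z$ gives $\Pr(\mathbf x,S=0,\mathbf e)=q(2^n+\sigma(\mathbf x))$. This exceeds the new threshold $3\cdot2^{n-1}q<1$ exactly when $\sigma(\mathbf x)>2^{n-1}$. $\square$

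## 5 Conclusion

The $\mathsf{NP}^{\mathsf{PP}}$-hardness of MOST SIMPLE EXPLANATION follows from identity (1): when some gate is wrong the switch decides the vote, and otherwise the formula does. Like the theorem in [7], this result concerns the decision problem with a threshold. We make no claim about the variant, discussed informally there, in which each intermediate assignment votes only for its own most probable explanation.
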